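# The Noise Floor of Tree Mover's Distance: Rewiring a Few Edges Costs as Much as Resampling the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tree Mover's Distance (TMD) of Chuang and Jegelka is used to measure both perturbations of a graph and shifts between graph distributions. We ask what it reports when the distribution has not shifted at all. For two independent Erdős–Rényi graphs, we determine TMD up to a factor $1+o(1)$, simultaneously for all depths $L\ge3$ and essentially all weights. At average degree $d$, each further level loses a fraction $\sqrt2\kappa/(d\sqrt{\log d})$ of the computation trees, where $\kappa$ is a constant defined by an entropic transport problem for Brownian motion. The same formula holds between a graph and a slightly rewired copy of itself, provided that the number of rewired edges per node tends to infinity, however slowly. This condition is necessary.

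## 1 Introduction

Chuang and Jegelka [1] compare graphs by hierarchical optimal transport between computation trees, and they prove that message passing networks are Lipschitz in the resulting distance. They apply this in two ways. The distance from a graph to a perturbed copy bounds the change in a network's output. The Wasserstein distance built on TMD bounds the loss of accuracy under a distribution shift.

Both uses need a reference scale. To call a perturbation small, or a shift large, one should know how far apart two samples from the same distribution are. We compute this *noise floor* for the random graph $G(n,d/n)$.

Degrees fluctuate by $\sqrt d$, so a naive alignment loses a fraction $d^{-1/2}$ of each level. Sorting neighbors by degree reduces this to order $1/d$. About $\sqrt d$ neighbors still share each typical degree, and the transport problem uses these ties to improve the next level. That last step is an optimal matching of Brownian bridges. We show that deeper optimization gains nothing further to first order, even at depths where the trees wind around the graph arbitrarily often.

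The contributions are the following:

- We give an asymptotically exact formula for TMD between random graphs, uniform in the depth and the weights.
- We show that the formula does not depend on the fraction $\delta$ of node pairs that are resampled, throughout $1/d\ll\delta\le1$, and that this range cannot be enlarged.
- We deduce that deleting one edge per node moves a graph much further than replacing it by an independent sample, and that polynomially many samples do not remove the floor from empirical estimates of distribution shift.

## 2 Related Works

**Graph Metrics.** Other recursive transport distances for graphs appear in [2, 3]. Jain et al. [4] express the TMD to a subgraph as a difference of tree norms. Dan [5] studies two-sample tests for unaligned random graphs and shows that tree statistics miss degree-preserving differences. We know of no earlier determination of the order of TMD between two random graphs.

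**Common Subtrees and Graph Alignment.** The closest work is that of Ganassali and Massoulié [6]. They introduced the recursion (1) below for trees. They proved that the common subtrees of independent Poisson Galton–Watson trees grow more slowly than the trees themselves when the mean offspring number is close to 1. Other random trees are treated in [7, 8]. We obtain the leading constant of the loss in finite graphs of growing degree, where subtrees are dependent and the two graphs may be almost identical. Degree profiles, our main statistic, were used for graph alignment by Ding, Ma, Wu and Xu [9].

**Matching Gaussian Processes.** Boissard and Le Gouic [10] bound the empirical Wasserstein distance of a Gaussian measure by its small ball function, leaving the sharp constant aside. Our block decomposition follows the approach of Dereich and Scheutzow [11] to quantization. In our problem both marginals are prescribed, as in source coding with a constrained output law [12], and this requires an additional gluing argument.

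## 3 Background on Tree Mover's Distance

We consider graphs without attributes, so every node has feature 1, as in [1]. A *blank tree* is a single node with feature 0. To compare two multisets of trees, pad the smaller with blank trees and let $\mathrm{OT}$ be the least total cost of a perfect matching. The cost of a pair is defined recursively by

$$\mathrm{TD}_w(T,T')=|x_{\rm root}-x'_{\rm root}|+w(L)\cdot\mathrm{OT}(\text{child subtrees of }T,\ \text{child subtrees of }T').$$

Here $L$ is the larger of the two depths, $w>0$, and the last term is absent if $L=1$. The distance $\mathrm{TMD}^L_w(G,H)$ is the OT cost between the depth-$L$ computation trees of all nodes of $G$ and of $H$.

Level $t$ of the computation tree of $x$ consists of the $t$-step walks from $x$. Let $W_t(x)$ be their number, and put

$$W_t(G)=\sum_xW_t(x),\qquad A_t=W_t(G)+W_t(H),\qquad \lambda_t=\prod_{j=0}^{t-1}w(L-j).$$

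An *alignment* is a matching $S$ between walks of $G$ and walks of $H$ of equal length that is closed under deleting the last step of both walks. Let $S_t$ be its set of pairs of length $t$.

**Lemma 1 (Alignments).** *If $G$ and $H$ have no isolated nodes, then*
$$\mathrm{TMD}^L_w(G,H)=\min_S\sum_{t=0}^{L-1}\lambda_t\,(A_t-2|S_t|).$$

Write $\mathcal N(x)$ and $k_x$ for the neighborhood and degree of $x$ in $G$. Primes refer to $H$. The largest number of $t$-step walks from $u$ and $v$ that can be aligned satisfies

$$M_0=1,\qquad M_{t+1}(u,v)=\max_\pi\sum_{(x,y)\in\pi}M_t(x,y),\tag{1}$$

where $\pi$ ranges over matchings between $\mathcal N(u)$ and $\mathcal N'(v)$. Thus $M_1(x,y)=\min(k_x,k'_y)$.

The *degree profile* of $x$ is $F_x(r)=\#\{y\in\mathcal N(x):k_y>r\}$. Matching neighbors in decreasing order of degree gives

$$M_2(x,y)=\int_0^\infty\min(F_x,F'_y)=\tfrac12\Big(W_2(x)+W_2'(y)-\int_0^\infty|F_x-F'_y|\Big).\tag{2}$$

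## 4 Tree Mover's Distance on Random Graphs

Let $G\sim G(n,p)$ with $p=d/n$. Form $H$ by selecting each pair of nodes independently with probability $\delta$ and redrawing its edge indicator. Then $H\sim G(n,p)$ as well, and $\delta=1$ gives an independent copy.

**Throughout, $d$ and $n/d$ both grow faster than every fixed power of $\log n$.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Proofs are in Appendix A.

### 4.1 Matching Brownian Bridges

Let $I$ denote mutual information, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Definition 2 (The Constant $\kappa$).** Taking the infimum over couplings of two standard Brownian motions on $[0,T]$, set
$$a(T)=\inf\Big\{\mathbb E\min_{c\in\mathbb R}\int_0^T|B-B'-c|+I(B;B')\Big\},\qquad \alpha=\sup_{T>0}\frac{a(T)}T .$$
With $\Omega=\int\varphi^{1/3}=\sqrt3\,(2\pi)^{1/3}$, define
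$$\kappa=(\alpha\Omega/3)^{3/2},\qquad \varepsilon(m)=2\kappa/\sqrt{\log m}.$$

Let $\nu$ be the law of $Y\circ\Phi$ in $L_1(\mathbb R)$, where $Y$ is a standard Brownian bridge. This is the limit law of a centered and rescaled degree profile. For functions, $\|\cdot\|$ is the $L_1$ norm.

**Theorem 3 (Brownian Matching).** *We have $0<\kappa<\infty$, and the following hold as $m\to\infty$.*

*(a) If $Z_1,\dots,Z_m,Z'_1,\dots,Z'_m$ are independent with law $\nu$, then*
$$\mathbb E\min_\pi\frac1m\sum_i\|Z_i-Z'_{\pi(i)}\|\le(1+o(1))\,\varepsilon(m).$$

*(b) Let $X,X'$ have laws within Wasserstein-1 distance $o(\varepsilon(m))$ of $\nu$. Suppose an event $E$ of probability $1-o(1)$ satisfies $\mathbb P((X,X')\in\cdot\,,E)\le m\,\nu\otimes\nu$. Then*
$$\mathbb E\|X-X'\|\ge(1-o(1))\,\varepsilon(m).$$

Part (b) shows that (a) is sharp. Its exceptional event will absorb the few nodes that are matched to their own rewired copies.

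### 4.2 From Degree Profiles to Graph Distance

A neighbor of $u$ has about $\sqrt d$ possible partners of the same degree among the neighbors of $v$. This determines the loss at every inner level.

**Proposition 4 (Inner Levels).** *If $\delta d\to\infty$, then w.o.p., uniformly in $u,v$ and $t\ge2$,*
$$\frac{W_{t+1}(u)}{W_t(u)}=d+1+o\Big(\frac1{\log n}\Big),\qquad \frac{M_{t+1}(u,v)}{M_t(u,v)}=d+1-(1+o(1))\,\kappa\sqrt{\frac2{\log d}} .$$

A root has about $n/\sqrt d$ possible partners.

**Proposition 5 (Roots).** *Let $\Gamma$ be the minimum of $\sum_{(x,y)\in\pi}\int_0^\infty|F_x-F'_y|$ over perfect matchings $\pi$ between the nodes of $G$ and $H$. If $\delta d\to\infty$, then with probability $1-o(1)$,*
$$\Gamma=(1+o(1))\,nd\,\varepsilon(n/\sqrt d).$$

A single alignment achieves both rates at all levels, which gives the main result.

**Theorem 6 (Noise Floor).** *Suppose $\delta d\to\infty$. For $t\ge2$ let*
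$$\theta_t=\frac\kappa d\left(\frac1{\sqrt{\log(n/\sqrt d)}}+(t-2)\sqrt{\frac2{\log d}}\right).$$
*With probability $1-o(1)$, uniformly over all $L\ge3$ and all weights with $w(L-1)\ge1/d$,*
$$\boxed{\ \mathrm{TMD}^L_w(G,H)=(1+o(1))\sum_{t=2}^{L-1}\lambda_tA_t\,\big(1-e^{-\theta_t}\big).\ }$$

The depth may grow arbitrarily fast with $n$. The condition on $w(L-1)$ only prevents the first level from dominating.

## 5 Consequences for Stability and Distribution Shifts

Let $\|G\|=\sum_{t<L}\lambda_tW_t(G)$ be the distance from $G$ to the empty graph. Define the *relative distance*
$$\rho(G,H)=\frac{\mathrm{TMD}^L_w(G,H)}{\|G\|+\|H\|}\in[0,1].$$

**Corollary 7 (Relative Distance).** *Use a fixed constant weight, or the Pascal weights $\lambda_t=\binom{L-1}t$ from the Lipschitz bound of [1]. If $\delta d\to\infty$, then with probability $1-o(1)$, uniformly in $L\ge3$,*
$$\rho(G,H)=(1+o(1))(1-e^{-\theta_{L-1}}).$$
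*In particular, if $L/(d\sqrt{\log d})\to c\in[0,\infty]$, then $\rho(G,H)\to1-e^{-\sqrt2\kappa c}$ in probability.*

### 5.1 Graph Perturbations

The parameter $\delta$ does not appear in these formulas. For example, take $d=\sqrt n$ and rewire about $\log\log n$ edges per node. The stability bound of [1] is then asymptotically the same as for an independent graph.

The cause is the unnormalized transport. A degree mismatch of one costs more than matching a node to a well-chosen unrelated node of equal degree. Once most degrees have changed, the true correspondence no longer helps. This contrasts with normalized degree profiles, which recover the correspondence under much heavier noise [9].

**Proposition 8 (The Threshold Is Sharp).** *Suppose $\delta d$ is bounded, $L=3$, and the weights are fixed. There is $c>0$ such that w.o.p. $\rho(G,H)\le(1-c)\theta_2$.*

Deleting edges behaves differently from rewiring them.

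**Proposition 9 (Edge Drop).** *Fix $L\ge3$ and the weights. Form $G^-$ by deleting each edge of $G$ independently with probability $1/d$. Then w.o.p.*
$$\rho(G,G^-)=(1+o(1))\frac{L-1}{2d}.$$

This exceeds the distance to an independent sample by a factor of order at least $\sqrt{\log d}$.

### 5.2 Distribution Shifts

**Corollary 10 (Empirical Domain Discrepancy).** *Fix $L\ge4$ and the weights. Among $n^{O(1)}$ independent samples of $G(n,d/n)$, w.o.p. every two are at relative distance at least*
$$(1-o(1))\frac{\sqrt2\,\kappa\,(L-3)}{d\sqrt{\log d}}.$$

Every transport plan between a source sample and a target sample must pay this much, even though the two distributions coincide.

## 6 Conclusion

On random graphs, TMD is governed at every depth by one matching problem for Brownian bridges. It reaches its noise floor as soon as most degrees have been perturbed. These results are asymptotic and concern graphs without attributes. We have characterized $\kappa$ variationally but have not evaluated it numerically. Attributed graphs, polylogarithmic or smaller degrees, and nearly linear degrees are not covered.

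## A Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** Unrolling the recursion, a choice of matchings at all levels is an alignment. Two matched walks cost nothing. A walk of length $t$ that is matched to a blank, or descends from such a walk, costs $\lambda_t$. Conversely, any alignment extends to one that uses matchings of maximum size throughout, and extending it only lowers its cost. ∎

**Resampling.** Suppose $X$ is approximated by a function $\hat X$ of a variable $K$, and $X'$ by a function $\hat X'$ of $K'$. Redraw $X$ from its law given $K$, and independently redraw $X'$ given $K'$. The new pair has the same marginals and has mutual information at most $I(K;K')$. Its mean distance is at most
$$\mathbb E\|X-X'\|+2\mathbb E\|X-\hat X\|+2\mathbb E\|X'-\hat X'\|.$$

**Strong approximation [13].** Independent uniform variables $U_1,\dots,U_k$ can be coupled with a Brownian bridge $Y$ so that, for all $x>0$, with probability at least $1-Ce^{-cx}$,
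$$\sup_u\big|\#\{i:U_i\le u\}-ku-\sqrt k\,Y(u)\big|\le C\log k+x .$$

**Sums over nodes.** Suppose each $\xi_x$ depends only on the node pairs containing $x$, in both graphs. Every pair affects at most two summands, so Finner's inequality [14] gives
$$\mathbb Ee^{\beta\sum_x\xi_x}\le\prod_x(\mathbb Ee^{2\beta\xi_x})^{1/2}.$$
The Hoeffding and Bernstein bounds therefore hold for such sums with their exponents halved.

We also use Fernique's theorem, by which $\|Z\|$ for $Z\sim\nu$ and the $1/3$-Hölder norm of $Y$ have Gaussian tails.

### A.2 Brownian Matching

**Lemma 11.** *We have $a(T)/T\to\alpha\in(0,\infty)$. Along a sequence $T\to\infty$ there are couplings $(Y,Y')$ of standard bridges on $[0,1]$, each with bounded density with respect to the product law, such that*
$$T^{3/2}\,\mathbb E\|Y-Y'\|+I(Y;Y')\le(\alpha+o(1))T.$$

*Proof.* Increments on disjoint intervals are independent. Hence $I(B;B')$ is at least the sum of the mutual informations of the increments on those intervals. So $a$ is superadditive and $a(T)/T\to\alpha$.

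If $I(B;B')\to0$, Pinsker's inequality makes the coupling converge in total variation to the independent one. Thus $a(1)>0$.

Define the *sketch* of a Brownian path on $[0,T]$ by rounding its values to integers at the integer times and at $T$. Consider the $L_1$ error of interpolating the sketch, and the length of a prefix code that writes its increments in unary. Both have root mean square $O(T)$. Resampling given the sketch shows that $\alpha<\infty$.

*Gluing.* Take a coupling $(B,B')$ whose value is within 1 of $a(T)$. By convexity of relative entropy we may assume it is symmetric. Let $c$ be the midpoint of the set of minimizers in Definition 2, and put $\Delta=B-B'-c$. Swapping $B$ and $B'$ negates $\Delta$. Since $\mathbb E\|\Delta\|=O(T)$, there are deterministic times $t_1\le T^{0.9}$ and $t_2\ge T-T^{0.9}$ with $\mathbb E|\Delta(t_i)|=O(T^{0.1})$.

Let $\tau=\sqrt T$. Independently take $\xi\sim N(0,\tau\,\mathrm{Id}_2)$, with density $\psi$, and two bridges of duration $\tau$. Let $X(B,\xi)$ be the path made of three consecutive pieces:

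1. the first bridge plus a linear drift of total increment $\xi_1$;
2. the increments of $B$ on $[t_1,t_2]$;
3. the second bridge plus a linear drift of total increment $\xi_2$.

Then $X=X(B,\xi)$ is a Brownian motion of duration $(1+o(1))T$. Put $\xi'=\xi+(-\Delta(t_1),\Delta(t_2))$. The difference $X(B,\xi)-X(B',\xi')$ runs linearly from 0 to $\Delta(t_1)$, follows $\Delta$, and returns linearly to 0.

We correct the second marginal by a Metropolis step. With probability $\min(1,\psi(\xi')/\psi(\xi))$, accept and set $X'=X(B',\xi')$. Otherwise set $X'=X$. The involution $(B,B',\xi)\mapsto(B',B,\xi')$ preserves the accepted measure
$$\mathrm{law}(B,B')\,\min(\psi(\xi),\psi(\xi'))\,d\xi ,$$
so $X'$ is a Brownian motion. Rejection has probability $O(T^{0.1}/\sqrt\tau)=o(1)$. The paths $X,X'$ have the same endpoint. Their bridges therefore also differ by $X-X'$, which has mean norm at most $\mathbb E\|\Delta\|+o(T)$.

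*Information.* Let $K$ be $\xi$ rounded to precision $1/T$. Let $K'$ record whether the move was accepted, together with the rounded $\xi'$ on acceptance and the sketch of $X'$ on rejection. By Cauchy–Schwarz on the rejection event, $K$ and $K'$ have entropy $o(T)$. For the same reason, $(B,K)$ and $(B',K')$ determine the respective bridges up to mean error $O(\tau^{3/2})+o(T)=o(T)$.

Resample given these two variables. The mean distance grows by $o(T)$, and the information is at most $I(B;B')+o(T)$. Resampling again, given the cells of a sufficiently fine finite partition, makes the density bounded. Brownian scaling to $[0,1]$ finishes the proof. ∎

**Proof of Theorem 3(a).** Fix a coupling from Lemma 11. Write $e_0=\mathbb E\|Y-Y'\|$, $I_0=I(Y;Y')$ and $h=1/T$. For a large even $N$, put
$$z_i=\sqrt3\,\Phi^{-1}(i/N),\qquad u_i=\Phi(z_i),\qquad b_i=u_i-u_{i-1}.$$
The integral of $\varphi^{1/3}$ over $[z_{i-1},z_i]$ is $\Omega/N$. Hence $Nb_i/\Omega$ is an average of $\varphi^{2/3}$ over this interval, and the $b_i$ increase toward the middle.

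*A coupling of $\nu$ with itself.* A standard bridge is its linear interpolation $V$ at the $u_i$, plus independent standard bridges scaled by $\sqrt{b_i}$ on the $N$ intervals. Couple each of these small bridges by the fixed coupling.

Round $V$ by setting $\hat V(0)=0$ and $\hat V(u_i)=\hat V(u_{i-1})+h\sqrt{b_i}\,j_i$ for $i\le N/2$. The integer $j_i$ is chosen so that $|\hat V(u_i)-V(u_i)|\le h\sqrt{b_i}/2$. Do the same starting from the right end. Let $V'$ be a conditionally independent copy of $V$ given $j\in\mathbb Z^N$. Then $|V-V'|\le h\sqrt{b_i}$ on interval $i$. Composing with $\Phi$ gives a coupling $(Z,Z')$.

*Its density.* We have $|j_i|\le1+|V(u_i)-V(u_{i-1})|/(h\sqrt{b_i})$, and $\sum_i(V(u_i)-V(u_{i-1}))^2/b_i$ is $\chi^2_{N-1}$. So, outside probability $e^{-cN}$, the vector $j$ lies among the at most $(C/h)^N$ integer vectors of $\ell_1$ norm at most $3N/h$. The density of $(V,V')$ is $1/\mathbb P(j)$, and it is therefore at most $(2C/h)^N$ outside exponentially small probability.

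The log-density of the small bridges is a sum of $N$ i.i.d. variables that are bounded above and have mean $I_0$. By Chernoff's bound, the density $f$ of $(Z,Z')$ with respect to $\nu\otimes\nu$ satisfies
$$\mathbb P(f>e^{NI_1})\le e^{-c'N},\qquad I_1=I_0+C'\log T.$$
Here $C'$ is absolute and $c'>0$ depends on the fixed coupling.

*Its cost.* The two unbounded intervals contribute $O\big(\int_{z_{N-1}}^\infty\sqrt{\Phi(-z)}\,dz\big)=N^{-3/2+o(1)}$. The other intervals have uniformly bounded length, and on each of them $\sqrt{Nb_i}\le\sqrt\Omega\max\varphi^{1/3}$. On compact sets their lengths tend to zero. Dominated convergence gives
$$\mathbb E\|Z-Z'\|\le(1+o(1))\,(e_0+h)\,\Omega^{3/2}/\sqrt N .$$

*From the coupling to a matching.* Fix $\zeta\in(0,1)$ and take the largest even $N$ with $NI_1\le(1-\zeta)\log m$. Let $f_0=f\,\mathbf 1\{f\le m^{1-\zeta}\}$ and consider the matrix with entries $f_0(Z_i,Z'_j)/m$. Given $Z_i$, row $i$ has a sum with mean at most 1 and variance at most $m^{-\zeta}$. The same holds for columns.

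Scale down the overfull rows and columns. This leaves a doubly substochastic matrix whose expected cost is at most $m\,\mathbb E\|Z-Z'\|$ and whose expected fraction of missing mass is at most $m^{-c''}$. Complete it to a doubly stochastic matrix. By the Gaussian tail of $\|Z\|$, this adds $o(\varepsilon(m))$ to the expected cost per point. By Birkhoff's theorem, some permutation does at least as well.

The limit superior of $\sqrt{\log m}$ times the expected cost per point is thus at most $(1-\zeta)^{-1/2}\Omega^{3/2}x\sqrt y$, where $x=(e_0+h)\sqrt T$ and $y=I_1/T$. Lemma 11 gives $x+y\le\alpha+o(1)$ as $T\to\infty$, and $x\sqrt y\le2((x+y)/3)^{3/2}$. Let $T\to\infty$ and $\zeta\to0$. ∎

**Proof of Theorem 3(b).** We first show that, uniformly over couplings $(Z,Z')=(Y\circ\Phi,Y'\circ\Phi)$ of $\nu$ with itself,

$$\beta\,\mathbb E\|Z-Z'\|+I(Z;Z')\ge(1-o(1))\,\alpha\Omega\beta^{2/3}\qquad(\beta\to\infty).\tag{3}$$

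Independently of $(Y,Y')$, take standard normals $\xi,\xi'$ with $|\xi-\xi'|\le1/\beta$ and $I(\xi;\xi')=O(\log\beta)$. They exist by resampling given a rounding. The Brownian motions $B(u)=Y(u)+u\xi$ and $B'(u)=Y'(u)+u\xi'$ satisfy $I(B;B')\le I(Z;Z')+O(\log\beta)$.

Put $\omega=1/(\varphi\circ\Phi^{-1})$, so that $\|Z-Z'\|=\int_0^1\omega|Y-Y'|$. Partition a compact subinterval of $(0,1)$ into finitely many intervals $J$, and let $\omega_J=\min_J\omega$. By independence of increments and Brownian scaling, the left side of (3) is at least
$$\sum_Ja\big((\beta\omega_J)^{2/3}|J|\big)-O(\log\beta).$$
Let $\beta\to\infty$, and then enlarge the subinterval and refine the partition. Since $\int_0^1\omega^{2/3}=\Omega$, this proves (3).

Taking $\beta^{2/3}=3\log m/(\alpha\Omega)$ shows that every coupling with information at most $(1+o(1))\log m$ has mean distance at least $(1-o(1))\varepsilon(m)$.

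Now fix $\zeta>0$. By (a), there is a set $\mathcal C$ of $m^{O_\zeta(1)}$ functions with $\mathbb E\,\mathrm{dist}(Z,\mathcal C)\le\zeta\varepsilon(m)$. Let $Q$ be the nearest point map to $\mathcal C$. Let $\bar\nu$ be the average of $Q_*\nu$ and the uniform law on $\mathcal C$.

The law $\gamma$ of $(QX,QX')$ is the sum of a measure bounded by $4m\,\bar\nu\otimes\bar\nu$ and a measure of mass $o(1)$. The atoms where $\gamma>8m\,\bar\nu\otimes\bar\nu$ therefore have total $\gamma$-mass $o(1)$. Hence
$$I(QX;QX')\le\mathrm{KL}(\gamma\,\|\,\bar\nu\otimes\bar\nu)\le\log(8m)+o(1)\log(4|\mathcal C|^2)=(1+o(1))\log m .$$
Transport $QX$ and $QX'$ to $\nu$ optimally, using independent randomness. This does not increase the information. It yields a coupling of mean distance at most $\mathbb E\|X-X'\|+(4\zeta+o(1))\varepsilon(m)$. Let $\zeta\to0$. ∎

### A.3 Degree Profiles

Write $\ell=\log n$ and $s=\delta d$. The symbol $\eta$ denotes a deterministic sequence that is eventually smaller than every fixed power of $1/\ell$. It may change from line to line, so it absorbs powers of $\ell$. Fix an integer $g=g(n)$ with $1/g\le\eta$ and $\log g=o(\log\min(d,n/d))$. Put
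$$J=[d-\ell\sqrt d,\ d+\ell\sqrt d],\qquad q(r)=\mathbb P(1+\mathrm{Bin}(n-2,p)>r),\qquad \mu=\int_0^\infty q=d+1-2p.$$
By Berry–Esseen, $q(d-z\sqrt d)=\Phi(z)+O(\eta)$. Define the centered profile
$$P_x(z)=\frac{F_x(r)-k_xq(r)}{\sqrt d},\qquad r=d-z\sqrt d,$$
so that $W_2(x)=\mu k_x+d\int P_x$.

**Lemma 12 (Degrees).** *The following hold w.o.p., in both graphs and for all $u$.*

*(i) All degrees lie in $J$. Distinct nodes have at most $\eta d$ common neighbors in $G\cup H$.*

*(ii) $\sup_r|F_u(r)-k_uq(r)|\le\ell\sqrt d$. Consequently $\|P_u\|=O(\ell^2)$, and each degree occurs $O(\ell\sqrt d)$ times in $\mathcal N(u)$.*

*(iii) If $s\to\infty$, then $|k_x-k'_x|\le s^{1/4}$ holds for only $o(n)$ nodes, and for only $o(d)$ nodes of $\mathcal N(u)\cap\mathcal N'(u)$.*

*(iv) If $s\le d^{1/4}$, then $\sup_r|F_u(r)-F'_u(r)|\le d^{1/3}$.*

*Proof.* Part (i) is Chernoff's bound. For the other parts we use the inequalities for sums over nodes, after conditioning on the pairs containing $u$ where $u$ is involved.

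For (ii), each neighbor has degree above $r$ with probability $q(r)$, and the jumps of $q$ are $O(d^{-1/2})$. Outside $J$, part (i) and the binomial tail bound show that $|F_u-k_uq|$ integrates to $n^{-\omega(1)}$.

For (iii), $k_x-k'_x$ is a sum of independent symmetric $\{0,\pm1\}$ variables with total variance $(2+o(1))s$. By Berry–Esseen, the event has probability $O(s^{-1/4})$.

For (iv), the two neighborhoods of $u$ differ in at most $\ell d^{1/4}$ nodes, and $|k_x-k'_x|\le\ell d^{1/8}$, both w.o.p. For a common neighbor $x$, the variable $\mathbf 1\{k_x>r\}-\mathbf 1\{k'_x>r\}$ has mean zero and is nonzero with probability $O(\ell d^{-3/8})$. Bernstein's inequality bounds the sum by $O(\ell^2d^{5/16})$. ∎

On the event (i), all $x,y$ satisfy

$$M_2(x,y)=\mu\min(k_x,k'_y)+\frac d2\Big(\int P_x+\int P'_y-\|P_x-P'_y\|\Big)+O\big(1+\ell\sqrt d\,|k_x-k'_y|\big).\tag{4}$$

To see this, suppose $k_x\ge k'_y$ and write $R=F_x-k_xq$ and $R'=F'_y-k'_yq$. Then
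$$\min(F_x,F'_y)=k'_yq+\min\big(R+(k_x-k'_y)q,\ R'\big).$$
The last minimum exceeds $\min(R,R')$ by at most $k_x-k'_y$, and also by at most $|R|+|R'|$. Integrate, using the first bound on $J$ and the second outside $J$.

The next lemma handles the dependence between profiles.

**Lemma 13 (Decoupling).** *Let $U$ be a fixed set of at most $2n/g$ nodes. On an extended probability space there are a $\sigma$-field $\mathcal F$ and functions $(Z_x,Z'_x)_{x\in U}$ with these properties:*

- *The degrees $k_x,k'_x$ for $x\in U$ are $\mathcal F$-measurable.*
- *Given $\mathcal F$, the pairs $(Z_x,Z'_x)$ are independent across $x$, and each $Z_x$ and $Z'_x$ has law $\nu$.*
- *W.o.p., $\|P_x-Z_x\|+\|P'_x-Z'_x\|\le\eta$ for all $x\in U$.*

*The same holds for $U=\mathcal N(u)\cup\mathcal N'(v)$. In that case the edges at $u$ and $v$ are $\mathcal F$-measurable, and the last property is claimed only for $x\notin\{u,v\}$.*

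*Proof.* Let $V^\circ$ be the complement of $U$. For $x\in U$ define
$$E_r=\{y\ne x:1+\deg_{G-x}y>r\},\qquad E^\circ_r=\{y\in V^\circ:\deg_{G-U}y+p|U|>r\},$$
and let $q^\circ(r)=|E_r^\circ|/|V^\circ|$. Both sets are determined by $G-x$, and $F_x(r)=|\mathcal N(x)\cap E_r|$.

*Replacing $E_r$ by $E_r^\circ$.* W.o.p., $|E_r|=(n-1)q(r)+O(\ell\sqrt n)$ for all $r$. Also, the two quantities compared with $r$ differ by $O(\ell\sqrt{d/g})\le\eta\sqrt d$ for every $y\in V^\circ$. Thus $E_r^\circ$ lies between $E_{r+\eta\sqrt d}\setminus U$ and $E_{r-\eta\sqrt d}$. It follows that $|E_r\triangle E_r^\circ|\le\eta n$ and $|q^\circ-q|\le\eta$.

On the nodes other than $x$, the function
$$f_r=(\mathbf 1_{E_r}-q(r))-(\mathbf 1_{E^\circ_r}-q^\circ(r))\mathbf 1_{V^\circ}$$
therefore has $\sum f_r=O(\ell\sqrt n)$ and $\sum f_r^2\le\eta n$. It is independent of $\mathcal N(x)$, and only polynomially many distinct $f_r$ occur. Bernstein's inequality and $p\sqrt n=\sqrt{pd}$ give, w.o.p. for all $r$,

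$$F_x(r)-k_xq(r)=\sum_{y\in\mathcal N(x)\cap V^\circ}\big(\mathbf 1_{E^\circ_r}(y)-q^\circ(r)\big)+O(\eta\sqrt d).\tag{5}$$

*Independence.* Let $\mathcal F$ be generated by both graphs inside $U$, both graphs inside $V^\circ$, and the degrees of the nodes of $U$. Given $\mathcal F$, the edges from different $x\in U$ to $V^\circ$ are independent. Each $\mathcal N(x)\cap V^\circ$ is a uniform subset of a known size $k$, and w.o.p. $k=(1+O(\eta))d$.

Generate this subset as the first $k$ distinct values of an i.i.d. uniform sequence in $V^\circ$. W.o.p. the first $k$ draws contain at most $\eta d$ repeats, and no value occurs more than $\ell$ times. Replacing the subset in (5) by these $k$ draws changes the sum by
$$\sum_y(m_y-1)\big(\mathbf 1_{E^\circ_r}(y)-q^\circ(r)\big).$$
Here $y$ ranges over the subset and $m_y$ is its multiplicity among the $k$ draws. Given the pattern of coincidences, the nodes with any fixed multiplicity other than 1 form a uniform subset of size at most $\eta d$. Hoeffding's inequality for sampling without replacement shows that the change is $O(\eta\sqrt d)$.

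The sets $E_r^\circ$ are nested. Strong approximation therefore turns the sum over the draws into $\sqrt k\,Y_x(q^\circ(r))+O(\ell^2)$, where $Y_x$ is a standard bridge given $\mathcal F$. Put $Z_x=Y_x\circ\Phi$. Hölder continuity gives $\sup_z|P_x-Z_x|\le\eta$. Both functions have $L_1$ mass at most $\eta$ outside $[-\ell,\ell]$ w.o.p., so $\|P_x-Z_x\|\le\eta$.

Construct $Z'_x$ in the same way. Each construction uses only $\mathcal F$, the edges at $x$, and private randomness. This gives the stated independence.

*Neighborhoods.* Condition on the edges at $u,v$ in both graphs and apply the above with $u,v$ deleted. The argument used only $d=np+O(1)$, so the centering can be kept. Restoring $u,v$ affects $F_x-k_xq=\sum_{y\in\mathcal N(x)}(\mathbf 1\{k_y>\cdot\}-q)$ in three ways:

- it adds at most two terms, each of norm $O(\ell\sqrt d)$;
- it raises at most $\eta d$ of the degrees $k_y$, each by at most 2;
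- it changes $q$ by at most $2p$ in $L_1$.

So $P_x$ changes by at most $\eta$ in norm. If $u$ or $v$ lies in $U$, give it fresh independent samples from $\nu$. ∎

For a matching $\pi$, define
$$D(\pi)=\sum_{(x,y)\in\pi}|k_x-k'_y|,\qquad C(\pi)=\sum_{(x,y)\in\pi}\|Z_x-Z'_y\|.$$
W.o.p. all the norms $\|Z_x\|,\|Z'_x\|$ are at most $\ell/2$. Truncating each term of $C$ at $\ell$ and applying McDiarmid's inequality gives the following fact.

(∗) Fix a nonempty $\mathcal F$-measurable family of perfect matchings between two $k$-subsets of $U$, where $k\ge g$. The minimum of $C(\pi)$ over this family is w.o.p. within $\eta k$ of its mean given $\mathcal F$.

**Lemma 14 (Breaking Ties).** *Let $U_1,U_2\subseteq U$ be $\mathcal F$-measurable sets of size $k>\sqrt d$, where $\log g=o(\log(k/\sqrt d))$. Let $\sigma$ match them in order of degree. W.o.p. they have a perfect matching $\pi$ with*
$$D(\pi)\le D(\sigma)+\eta k,\qquad C(\pi)\le(1+o(1))\,k\,\varepsilon(k/\sqrt d).$$

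*Proof.* Let $m=\lfloor k/(g\sqrt d)\rfloor$. Cut $\sigma$ into runs of between $m$ and $2m$ consecutive pairs. On either side, the degree ranges of the runs sum to at most $|J|$. Rematching within the runs therefore increases $D$ by at most $2m|J|\le\eta k$.

The two sides of a run may share nodes. Split the shared nodes into equal halves $O_1,O_2$, matching one of them to itself if their number is odd. Match $O_1$ to $O_2$, match $O_2$ to $O_1$, and match the unshared nodes to each other. Each of these three problems has disjoint sides, so its functions are i.i.d. given $\mathcal F$.

Problems of size at least $m/g$ are handled by Theorem 3(a) and (∗), since $\log(m/g)\sim\log(k/\sqrt d)$. Match the remaining nodes arbitrarily, at total cost $O(\ell k/g)$. ∎

### A.4 Inner Levels

**Proof of Proposition 4.** Fix $u,v$ and apply Lemma 13 to their neighborhoods. All estimates below hold w.o.p., so a union bound covers all pairs.

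The integrals $\int Z_x$ are i.i.d. centered Gaussians given $\mathcal F$. Hence $\sum_{x\in\mathcal N(u)}\int P_x=O(\eta d)$, and

$$W_3(u)=\sum_{x\in\mathcal N(u)}\Big(\mu k_x+d\int P_x\Big)=(\mu+O(\eta))\,W_2(u).\tag{6}$$

Summing repeatedly over neighbors proves the first claim for every $t\ge2$.

Let $k=\min(k_u,k'_v)$. Let $U_1,U_2$ be the $k$ neighbors of highest degree on the two sides, and let $\sigma$ be their sorted matching. It attains $M_2(u,v)=(1+O(\eta))d^2$. By Lemma 12(ii),

$$D(\sigma)\le\int_J|F_u-F'_v|=O(\ell^2d).\tag{7}$$

For any matching $\pi$ of size $k$ between the neighborhoods, define its *regret*
$$\mathrm{reg}(\pi)=M_2(u,v)-\sum_{(x,y)\in\pi}M_1(x,y)\ge0.$$
We have $2M_1(x,y)=k_x+k'_y-|k_x-k'_y|$, and $\sigma$ uses the highest degrees. Therefore $D(\pi)\le D(\sigma)+2\,\mathrm{reg}(\pi)$, with equality if $\pi$ matches $U_1$ to $U_2$.

Sum (4) over $\pi$. At most $|J|$ neighbors are unmatched, and each has a centered profile of norm $O(\ell^2)$. We obtain

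$$\sum_{(x,y)\in\pi}M_2(x,y)=\mu M_2(u,v)-(1+O(\eta))\,d\,\mathrm{reg}(\pi)-\frac d2\,C(\pi)+O(\eta d^2).\tag{8}$$

*Lower bound on $M_3$.* Lemma 14 gives a matching $\pi_{uv}$ of size $k$ with

$$\mathrm{reg}(\pi_{uv})\le\eta d,\qquad\sum_{(x,y)\in\pi_{uv}}M_2(x,y)\ge\Big(\mu-\big(\tfrac12+o(1)\big)\varepsilon(\sqrt d)\Big)M_2(u,v).\tag{9}$$

*Upper bound on $M_3$.* Let $\pi^*$ attain $M_3(u,v)$. It has size $k$. Comparing (8) with (9) gives $\mathrm{reg}(\pi^*)\le d$, so $D(\pi^*)\le D(\sigma)+2d$.

Call a pair $(x,y)$ *exceptional* if $x=y$ or $|k_x-k'_y|>g$. We claim that $\pi^*$ has $o(d)$ exceptional pairs.

- By (7), at most $\eta d$ pairs have $|k_x-k'_y|>g$.
- If $u\ne v$, at most $\eta d$ pairs have $x=y$, by Lemma 12(i).
- If $u=v$, then $D(\sigma)\le ds^{1/8}$. This follows from Lemma 12(iv) when $s\le d^{1/4}$, and from (7) otherwise. So at most $3ds^{-1/8}$ pairs $(x,x)$ have $|k_x-k'_x|>s^{1/4}$. By Lemma 12(iii), there are $o(d)$ other pairs $(x,x)$.

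Changing at most $|J|$ pairs turns $\pi^*$ into a perfect matching between $U_1$ and $U_2$, and it changes $C$ by at most $\eta d$. For a suitable deterministic $\zeta=o(1)$, the result belongs to the $\mathcal F$-measurable family $\Pi$ of such matchings with at most $\zeta k$ exceptional pairs.

Condition on $\mathcal F$. Choose a uniform pair $(x,y)$ of a minimizer of $C$ over $\Pi$, and set $(X,X')=(Z_x,Z'_y)$. Both marginals are $\nu$, because the matching is perfect. By Lemma 12(ii), each node has $O(g\ell\sqrt d)$ non-exceptional partners. For each fixed non-exceptional pair, $(Z_x,Z'_y)$ has law $\nu\otimes\nu$. So, outside an event of probability at most $\zeta$, the law of $(X,X')$ is bounded by $O(g\ell\sqrt d)\,\nu\otimes\nu$.

Theorem 3(b) and (∗) now give $C(\pi^*)\ge(1-o(1))\,d\,\varepsilon(\sqrt d)$. Together with (8) and (9), this shows
$$\frac{M_3(u,v)}{M_2(u,v)}=\mu-\big(\tfrac12+o(1)\big)\varepsilon(\sqrt d)\qquad\text{for all }u,v.$$

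*All depths.* We use the Collatz–Wielandt argument. The operator in (1) is monotone and positively homogeneous. Hence entrywise bounds $\gamma_-M_2\le M_3\le\gamma_+M_2$ imply $\gamma_-M_t\le M_{t+1}\le\gamma_+M_t$ for every $t\ge2$. Finally, $\frac12\varepsilon(\sqrt d)=\kappa\sqrt{2/\log d}$. ∎

### A.5 Roots

**Proof of Proposition 5.** Write $\varepsilon=\varepsilon(n/\sqrt d)$. By (2) and (4),

$$\int_0^\infty|F_x-F'_y|=(1+O(\eta))\,d\,|k_x-k'_y|+d\,\|P_x-P'_y\|+O(1).\tag{10}$$

*Upper bound.* Split the nodes into $g$ fixed groups of nearly equal size. In a group of size $k$, the numbers of nodes with $k_x>r$ and with $k'_x>r$ differ w.o.p. by at most $\ell\sqrt k$. The sorted matching of the group therefore has $D(\sigma)\le|J|\,\ell\sqrt k\le\eta k$. Apply Lemmas 13 and 14 to each group. W.o.p. this gives a perfect matching $\pi_0$ of all nodes with

$$D(\pi_0)\le\eta n,\qquad\sum_{(x,y)\in\pi_0}\int_0^\infty|F_x-F'_y|\le(1+o(1))\,nd\,\varepsilon.\tag{11}$$

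*Lower bound.* Let $\pi^*$ attain $\Gamma$. By (10) and (11), w.o.p. $D(\pi^*)=o(n)$. Degrees are integers, so all but $o(n)$ of its pairs have $k_x=k'_y$. By Lemma 12(iii), all but $o(n)$ also have $x\ne y$.

For every ordered pair $(x,y)$, apply Lemma 13 to $U=\{x,y\}$. This gives approximations $Z^{xy}$ of $P_x$ and $Z'^{xy}$ of $P'_y$. Let $(X,X')=(Z^{xy},Z'^{xy})$ for a uniform pair $(x,y)$ of $\pi^*$.

The node $x$ is uniform and independent of the graphs, and so is $y$. Hence the laws of $X$ and $X'$ are within Wasserstein distance $\eta$ of $\nu$. Failure events do not affect these expectations, since profiles have norm $n^{O(1)}$ and their approximations have Gaussian tails.

On the event $\{x\ne y,\ k_x=k'_y\}$, which has probability $1-o(1)$, the law of $(X,X')$ is at most
$$\frac1n\sum_{x\ne y}\mathbb P(k_x=k'_y)\;\nu\otimes\nu=O(n/\sqrt d)\;\nu\otimes\nu .$$
Theorem 3(b) and (10) give $\mathbb E\Gamma\ge(1-o(1))nd\varepsilon$. Since $\Gamma\le(1+o(1))nd\varepsilon$ w.o.p., and $\Gamma\le2n^3$ always, $\Gamma/(nd\varepsilon)\to1$ in probability. ∎

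### A.6 The Noise Floor

**Proof of Theorem 6.** By (6), $A_t=A_2(\mu+O(\eta))^{t-2}$ for $t\ge2$, and $A_2=(2+O(\eta))nd^2$. By Proposition 5, $\Gamma/A_2=(1+o(1))\theta_2$.

Let $\gamma_+$ be the upper bound on $M_{t+1}/M_t$ from Proposition 4. By (2), every alignment satisfies

$$2|S_t|\le2\max_\pi\sum_{(u,v)\in\pi}M_t(u,v)\le\gamma_+^{\,t-2}(A_2-\Gamma)\le A_t\,e^{-(1-o(1))\theta_t}\qquad(t\ge2).\tag{12}$$

For the converse, match the roots by $\pi_0$. Whenever two matched walks end at $(u,v)$, extend them by $\pi_{uv}$. Define the positive linear operator
$$(\mathcal Pf)(u,v)=\sum_{(x,y)\in\pi_{uv}}f(x,y).$$
This alignment has $|S_t|=\sum_{(u,v)\in\pi_0}(\mathcal P^t1)(u,v)$.

We have $\mathcal P1=M_1$. By (9), $\mathcal P^21\ge(1-\eta/d)M_2$ and $\mathcal PM_2\ge\gamma_-M_2$, where $\gamma_-$ is the factor in (9). Since $\eta/d=o(\theta_2)$, (11) gives
$$2|S_t|\ge A_t\,e^{-(1+o(1))\theta_t}\qquad\text{for all }t\ge2\text{ simultaneously.}$$

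By concavity, $1-e^{-(1+o(1))\theta}=(1+o(1))(1-e^{-\theta})$ uniformly in $\theta>0$. Level 0 of this alignment costs nothing. Level 1 costs $\lambda_1D(\pi_0)\le\lambda_1\eta n$. This is $o(\lambda_2A_2\theta_2)$, because $\lambda_2/\lambda_1=w(L-1)\ge1/d$. Lemma 1 completes the proof. ∎

### A.7 Perturbations and Shifts

**Proof of Corollary 7.** Put $\theta_0=\theta_1=0$, and draw $t\in\{0,\dots,L-1\}$ with probability proportional to $\lambda_tA_t$. Theorem 6 says that $\rho=(1+o(1))\,\mathbb E(1-e^{-\theta_t})$.

Let $j=L-1-t$ and note that $A_t\ge(d/2)A_{t-1}$. For a constant weight, $\mathbb P(j=i+1)\le O(1/d)\,\mathbb P(j=i)$. For Pascal weights, $(i+1)\,\mathbb P(j=i+1)\le(2L/d)\,\mathbb P(j=i)$. In both cases $\mathbb Ej=O(L/d)$.

The definition of $\theta_t$ gives $\theta_t/\theta_{L-1}\ge1-4j/L$. By concavity,
$$(1-4j/L)(1-e^{-\theta_{L-1}})\le1-e^{-\theta_t}\le1-e^{-\theta_{L-1}}.$$
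Take expectations. ∎

**Proof of Proposition 8.** The probability that no pair containing $x$ changes is at least a constant $c_0\in(0,1)$. In each group $U$ of Section A.5, we can therefore w.o.p. select $\lfloor c_0|U|/2\rfloor$ nodes with $k_x=k'_x$, using only the degrees. Match these nodes to themselves. By Lemma 12(iv), each has $\int_0^\infty|F_x-F'_x|\le|J|d^{1/3}\le\eta d$.

Removing them leaves the difference between the two degree distributions unchanged. Lemma 14 applies to the remaining nodes and gives (11) with an extra factor $1-c_0/2$ in the second bound. Extend this root matching by sorted matchings, and apply Lemma 1 and (2). ∎

**Proof of Proposition 9.** Aligning each walk of $G^-$ with itself is optimal in Lemma 1. So the distance is $\|G\|-\|G^-\|$, as in [4].

W.o.p. $W_1(G)=(1+O(\eta/d))nd$. Applying Lemma 13 to each group gives $\sum_x\int P_x=O(\eta n)$. Together with $W_2(x)=\mu k_x+d\int P_x$ and (6), this yields
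$$W_t(G)=(1+O(\eta/d))\,nd(d+1)^{t-1}$$
for each fixed $t\ge1$. The same formula holds for $G^-$ with $d-1$ in place of $d$. Thus $W_t(G^-)/W_t(G)=1-(t+o(1))/d$, and the level $t=L-1$ dominates. ∎

**Proof of Corollary 10.** Use only $\Gamma\ge0$ in (12). This gives $2|S_t|\le A_te^{-(1-o(1))(\theta_t-\theta_2)}$. The bound relies only on Proposition 4 with $\delta=1$, so it holds w.o.p. and survives a union bound over all pairs of samples. The level $t=L-1$ carries a fraction $1-o(1)$ of the norms, and $\theta_{L-1}-\theta_2=\sqrt2\,\kappa(L-3)/(d\sqrt{\log d})$. ∎
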